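\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\Act}{{\tilde{\Theta}}}
\newcommand{\Rb}{\bar{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exs}{\mathbb{E}}
\newcommand{\Compare}{\mathsf{Compare}}

\title{\bf Policy Space Generalization by Backward Elimination:\\ A Short Proof of the Eluder Dimension Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mou, Wen and Chen showed that $\tilde{O}(HD(\Delta^{-2}+\varepsilon^{-1}))$ simulated paths suffice to find an $\varepsilon$-optimal policy, when the optimal policy lies in a class of eluder dimension $D$, the horizon is $H$ and the optimal $Q$-function has gap $\Delta$. We prove this in a few lines: always compare two actions at the latest time at which the surviving policies disagree. This finds the optimal policy exactly, with $O(D\Delta^{-2}\log(D/\delta))$ paths and failure probability $\delta$.

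The same two lemmas give a short proof for their own stack-based algorithm. It keeps their parameters whenever $\delta\ge e^{-3T}$, where $T$ is their number of rounds. We show that their parameters can fail for exponentially small $\delta$, and we supply the missing factor.
\end{abstract}

\section{Introduction}

A reinforcement learning agent in a very large state space has to generalize from the states it has seen. One of the weakest forms of prior knowledge that allows this is a class $\Theta$ known to contain the optimal policy. Mou, Wen and Chen~\cite{mwc} defined an eluder dimension $D$ for such a class. Their main result~\cite[Theorem~1]{mwc} says that, given a simulator and a gap in the optimal $Q$-function, the sample complexity is nearly linear in $D$ and free of the numbers of states and actions.

Their algorithm eliminates policies by comparing two actions at one state. A comparison can be interrupted by a later state at which the right action is still unknown, so unfinished comparisons wait on a stack. Most of their proof deals with these interruptions. This suggests two questions:
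\begin{enumerate}
\item Can the comparisons be ordered so that none is ever interrupted?
\item Does the stack-based algorithm itself have a short analysis?
\end{enumerate}
The answer to both is yes.
\begin{itemize}
\item A comparison at the \emph{latest} time of disagreement cannot be interrupted, and after at most $D$ such comparisons no disagreement is left (Theorem~\ref{thm:backward}). This proves the sample complexity bound of~\cite{mwc} for all $\varepsilon$ and $\delta$, in the same model, and removes both the factor $H$ and the term $\varepsilon^{-1}$.
\item For the algorithm of~\cite{mwc}, it is enough to count runs of consecutive pushes and take a union bound (Theorem~\ref{thm:stack}). We obtain their statement with its original constants for $\delta\ge e^{-3T}$. For smaller $\delta$ we enlarge one term of the sample size. Some such change is unavoidable, because the statement as printed is false for very small $\delta$ (Proposition~\ref{prop:lower}).
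\end{itemize}

It is useful to say exactly what we take from~\cite{mwc}. We keep two observations, and prove both below. Eliminations produce an independent sequence (their Lemma~2), and a path that meets no disagreement follows the optimal policy, so that Hoeffding's inequality applies to it (their Lemmas~1 and~4). Their proof also needs a bound on the depth of the stack, a recursively defined subsequence of stack operations, a lemma on the spacing of that subsequence, and an averaging argument that couples different sets of surviving policies. Theorem~\ref{thm:backward} has no counterpart of any of these. In Theorem~\ref{thm:stack}, one paragraph replaces the first three, and the union bound replaces the last.

\subsection{Preliminaries and Problem Setup}

We use the model of~\cite{mwc}. A Markov decision process (MDP) has states $\mathcal{S}$, actions $\mathcal{A}$ and decision times $[H]=\{1,\dots,H\}$. At time $0$ it is in a fixed state $s_0$, whose only action $a_0$ draws the state at time $1$. A \emph{simulator} lets the agent start a path at any state and any time. The \emph{return} of a path is its total reward from its start through time $H$. As in~\cite[Lemma~1]{mwc}, returns lie in $[0,\Rb]$ wherever the path starts. Sample complexity is the number of paths, and $O(\cdot)$ treats $\Rb$ as a constant.

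The agent knows a class of deterministic policies $\mu_\theta:\mathcal{S}\times[H]\to\mathcal{A}$, indexed by $\theta\in\Theta$. Put $\mu_\Theta(s,h)=\{\mu_\theta(s,h):\theta\in\Theta\}$. We write $V^\mu$ for the value function of $\mu$, and $V^*,Q^*$ for the optimal value and $Q$-functions. A policy $\mu$ is \emph{$\varepsilon$-optimal} if $V^\mu(s_0,0)\ge V^*(s_0,0)-\varepsilon$. Throughout, $\varepsilon>0$ and $0<\delta<1$.

\begin{assumption}\label{as:real}
The optimal policy $\mu_*$ is unique, and $\mu_*=\mu_{\theta^*}$ for some $\theta^*\in\Theta$.
\end{assumption}

\begin{assumption}\label{as:gap}
There is $\Delta>0$ such that $Q^*(s,\mu_*(s,h),h)\ge Q^*(s,a,h)+\Delta$ for all $(s,h)\in\mathcal{S}\times[H]$ and all $a\in\mu_\Theta(s,h)$ other than $\mu_*(s,h)$.
\end{assumption}

\subsection{Additional related works}

Working backward in time is the principle of dynamic programming, and Bagnell et al.~\cite{psdp} applied it to policy search. The closest precedent for Theorem~\ref{thm:backward} is the argument of Du et al.~\cite[Appendix~C]{dkwy} for a linear $Q^*$ with a gap and a simulator. It learns one time step after another, from last to first, by rolling out the policy already learned. Sampling only where the surviving hypotheses disagree is the idea of Cohn, Atlas and Ladner~\cite{cal}. Our observation is that these two ideas together make the stack of~\cite{mwc} unnecessary.

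The eluder dimension is due to Russo and Van Roy~\cite{rvr}. Variants for policy classes are studied in~\cite{frsx,lkfs}. Policy learning with simulators under other complexity measures is studied in~\cite{jlrss,kls}. We know of no proof of the main theorem of~\cite{mwc} other than the original one.

\section{Combinatorial notions of policy space complexity}

A \emph{tuple} is an element $x=(s,a_1,a_2,h)$ of $\mathcal{S}\times\mathcal{A}^2\times[H]$ with $a_1\ne a_2$. It \emph{distinguishes} the pair $(\theta_1,\theta_2)$ if $\mu_{\theta_1}(s,h)=a_1$ and $\mu_{\theta_2}(s,h)=a_2$.

\begin{definition}[Eluder dimension~\cite{mwc}]\label{def:eluder}
$D=\dim_E(\Theta)$ is the greatest length of a sequence of tuples in which every tuple distinguishes some pair in $\Theta^2$ that no earlier tuple distinguishes.
\end{definition}

We assume $1\le D<\infty$. If $D=0$, every policy in the class equals $\mu_*$.

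Both algorithms below maintain a shrinking set $\Act$ of \emph{active} policies, initially $\Theta$. An action is \emph{active} at $(s,h)$ if some active policy takes it there. A tuple $(s,a_1,a_2,h)$ is \emph{open} if both of its actions are active at $(s,h)$, and we then call $(s,h)$ \emph{uncertain}. To \emph{resolve} a tuple is to choose one of its two actions and delete from $\Act$ all policies that take this action at $(s,h)$.

\section{Policy Space Generalization in Stochastic Systems}

We first describe the two algorithms, and then state their guarantees.

\subsection{Two policy learning algorithms}

A \emph{path from $(s,a,h)$} takes action $a$ at $(s,h)$ and active actions afterwards. The rule for choosing among active actions will not matter. The path is \emph{clean} if it meets no uncertain pair after time $h$. The algorithms share one subroutine, which has an integer parameter $N$.

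\begin{quote}
$\Compare(s,a_1,a_2,h)$: Draw $N$ paths from $(s,a_1,h)$ and then $N$ paths from $(s,a_2,h)$, stopping as soon as one is not clean. If all $2N$ are clean, resolve the tuple by deleting the action with the smaller average return. Break ties arbitrarily.
\end{quote}

\begin{algo}[Backward elimination]\label{alg:backward}
While an open tuple exists, run $\Compare$ on an open tuple with the largest time $h$. Then output $\Act$.
\end{algo}

\begin{algo}[Stack-based elimination~\cite{mwc}]\label{alg:stack}
Start with an empty stack. In each round, run $\Compare$ on the top tuple. If the stack is empty, instead draw $N$ paths from $(s_0,a_0,0)$, stopping as soon as one is not clean. The round ends in one of three ways.
\begin{itemize}
\item \emph{Push:} some path was not clean. Push an open tuple at the last uncertain pair on that path.
\item \emph{Pop:} the top tuple was resolved. Remove it from the stack.
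\item \emph{Idle:} the stack was empty and all $N$ paths were clean. Nothing changes.
\end{itemize}
Let $\Act_k$ be the active set at the start of round $k$. Output $\Act_T$, where $T$ is a parameter. (If the active set becomes empty, halt and count the run as a failure.)
\end{algo}

Algorithm~\ref{alg:stack} is Algorithms~1 and~2 of~\cite{mwc}, with their choices among active actions left free. We read two indices in their pseudocode as their proofs do: uncertainty is tested strictly after the starting time, and returns are summed through time $H$.

Finding the latest open tuple in Algorithm~\ref{alg:backward} costs no samples, because $\Theta$ is known. It may be computationally expensive, however, and it may select a state that no path has visited. Algorithm~\ref{alg:stack} inspects and restarts from visited states only. This is a reason to analyze it as well.

\subsection{Sample complexity guarantees}

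\begin{theorem}\label{thm:backward}
Under Assumptions~\ref{as:real} and~\ref{as:gap}, let $N=\lceil \Rb^2\Delta^{-2}\log(D/\delta)\rceil$. Algorithm~\ref{alg:backward} draws at most $2DN$ paths. With probability at least $1-\delta$, its output contains $\theta^*$ and every policy in its output equals $\mu_*$.
\end{theorem}

See Section~\ref{sec:backward} for the proof. Since $\mu_*$ is $\varepsilon$-optimal for every $\varepsilon$, the theorem implies the sample complexity bound $O\big(HD(\Delta^{-2}\log(HD/\delta)+\varepsilon^{-1})\big)$ of~\cite{mwc}, with no restriction on the parameters.

\begin{theorem}\label{thm:stack}
Under Assumptions~\ref{as:real} and~\ref{as:gap}, let
\[
T=6H+4(H+1)D,\qquad
\kappa=\max\Big\{1,\frac{\log(1/\delta)}{3T}\Big\},\qquad
N\ge\frac{8\Rb^2}{\Delta^2}\log\frac{4T}{\delta}+\frac{8\kappa\Rb}{\varepsilon}.
\]
With probability at least $1-\delta$, the output $\Act_T$ of Algorithm~\ref{alg:stack} contains $\theta^*$ and every policy in it is $\varepsilon$-optimal.
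\end{theorem}

See Section~\ref{sec:stack} for the proof. Theorem~1 of~\cite{mwc} has these parameters with $1$ in place of $\kappa$. The two choices agree when $\delta\ge e^{-3T}$, and hence whenever $\delta\ge e^{-42}$, since $T\ge14$. The next result shows that $\kappa$ cannot be dropped in general.

\begin{proposition}\label{prop:lower}
For every $\varepsilon\le1/4$ there is an instance that satisfies both assumptions, with $H=\Rb=\Delta=1$ and $D\le2$, on which the following holds for all $T$ and $N$. With probability at least $e^{-4\varepsilon TN}$, the output of Algorithm~\ref{alg:stack} contains a policy that is not $\varepsilon$-optimal.
\end{proposition}

See Appendix~\ref{app:lower} for the proof. Thus Algorithm~\ref{alg:stack} needs $N\ge\log(1/\delta)/(4\varepsilon T)$ on this instance, which is what $\kappa$ provides up to a constant factor. With the parameters of~\cite{mwc} we have $T\le22$, and $\varepsilon N\to8$ as $\varepsilon\to0$ for fixed $\delta$. Their statement therefore fails when $\delta<e^{-32\cdot22}$ and $\varepsilon$ is small enough. The gap is at the end of their proof. There the probability of $N$ clean paths from $s_0$ is bounded on average over the random active set, and the bound is then applied to the realized set.

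\section{Proofs}

The only outside result we use is Hoeffding's inequality~\cite{hoeffding}. If $Z$ is a sum of $n$ independent random variables, each confined to an interval of length $b$, then $\Prob(Z\le\Exs Z-t)\le e^{-2t^2/(nb^2)}$ for $t\ge0$.

\subsection{Proof of Theorem~\ref{thm:backward}}\label{sec:backward}

We need two lemmas, whose proofs follow that of the theorem.

\begin{lemma}\label{lem:count}
In any sequence of resolutions, at most $D$ tuples are open when they are resolved.
\end{lemma}

\begin{lemma}\label{lem:safe}
Suppose that $\theta^*$ is active and $a_1,a_2\in\mu_\Theta(s,h)$. Conditionally on the past, a call to $\Compare(s,a_1,a_2,h)$ deletes $\theta^*$ with probability at most $e^{-N\Delta^2/\Rb^2}$.
\end{lemma}

When Algorithm~\ref{alg:backward} selects a tuple at time $h$, no later pair is uncertain. So all paths are clean, and every call resolves an open tuple. By Lemma~\ref{lem:count} there are at most $D$ calls, each drawing $2N$ paths. By Lemma~\ref{lem:safe}, $\theta^*$ is deleted with probability at most $De^{-N\Delta^2/\Rb^2}\le\delta$. At the end no tuple is open, so all active policies coincide. If $\theta^*$ has survived, they all equal $\mu_*$. \qed

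\subsubsection{Proof of Lemma~\ref{lem:count}}

An open tuple distinguishes a pair of active policies. No previously resolved tuple distinguishes this pair, because one of its two actions is no longer active. So the tuples that are open when resolved form a sequence as in Definition~\ref{def:eluder}. \qed

\subsubsection{Proof of Lemma~\ref{lem:safe}}

The call can delete $\theta^*$ only if one of the two actions, say $a_1$, is $\mu_*(s,h)$. Consider $2N$ independent paths from $(s,h)$, of which $N$ begin with $a_1$ and $N$ with $a_2$, and all of which then follow $\mu_*$. Let $Z$ be the total return of the first group minus that of the second. Assumption~\ref{as:gap} gives $\Exs Z\ge N\Delta$.

At a pair that is not uncertain, the only active action is that of $\mu_*$. We may therefore let each path of the call coincide with the corresponding path above until it meets an uncertain pair after time $h$. Deleting $\theta^*$ requires all paths to be clean and $a_1$ to lose, so it implies $Z\le0$. By Hoeffding's inequality,
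\[
\Prob(Z\le0)\le e^{-2(N\Delta)^2/(2N\Rb^2)}=e^{-N\Delta^2/\Rb^2}. \tag*{\qedsymbol}
\]

\subsection{Proof of Theorem~\ref{thm:stack}}\label{sec:stack}

Consider the $T-1$ rounds that determine $\Act_T$. Every tuple on the stack was open when it was pushed, so Lemma~\ref{lem:safe} applies to it. Hence $\theta^*$ is deleted with probability at most $Te^{-N\Delta^2/\Rb^2}\le\delta/2$. Call an active set \emph{bad} if it contains both $\theta^*$ and a policy that is not $\varepsilon$-optimal. It remains to show that $\Prob(\Act_T\text{ is bad})\le\delta/2$.

\paragraph{If $\theta^*$ survives, at least $T/2$ rounds are idle.}
Divide the push rounds into maximal runs of consecutive rounds. The times of the tuples pushed in one run strictly increase, so a run has at most $H$ pushes. The round after a run, if there is one, must pop the tuple just pushed. That tuple is still open when it is resolved, because a push leaves the active set unchanged. By Lemma~\ref{lem:count} there are at most $D+1$ runs. So there are at most $H(D+1)$ pushes, and no more pops than pushes. This leaves at least $T-1-2H(D+1)\ge T/2$ idle rounds.

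\paragraph{A round with a bad active set is rarely idle.}
Let $\Act_k$ be bad, and let $\theta\in\Act_k$ fail to be $\varepsilon$-optimal. From $s_0$, the algorithm, $\mu_*$ and $\mu_\theta$ take the same actions until they meet an uncertain pair. So all three meet one with the same probability $p$, and paths that meet none contribute equally to the values of $\mu_*$ and $\mu_\theta$. Therefore
\[
\varepsilon<V^*(s_0,0)-V^{\mu_\theta}(s_0,0)\le p\Rb,
\]
and $N$ paths from $s_0$ are all clean with probability $(1-p)^N\le e^{-N\varepsilon/\Rb}\le e^{-8\kappa}$. Thus the event $B_k$ that $\Act_k$ is bad and round $k$ is idle has probability at most $e^{-8\kappa}$, conditionally on any history of the earlier rounds.

\medskip
If $\Act_T$ is bad, then so is every earlier active set, since it contains $\Act_T$. In that case at least $T/2$ of the events $B_1,\dots,B_{T-1}$ occur. The number $T$ is even, and there are at most $2^{T-1}$ ways to choose $T/2$ of these events. Hence
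\[
\Prob(\Act_T\text{ is bad})\le2^{T-1}\big(e^{-8\kappa}\big)^{T/2}\le\tfrac12e^{-3\kappa T}\le\delta/2. \tag*{\qedsymbol}
\]

\section{Conclusion and Discussions}

With a simulator that can start anywhere, learning in a policy class of eluder dimension $D$ reduces to $D$ comparisons between two actions, made from the last time step to the first. The factor $H$ and the term $\varepsilon^{-1}$ in~\cite{mwc} arise because their algorithm discovers uncertain pairs by sampling. The proof of Theorem~\ref{thm:stack} shows where each enters: $H$ bounds the length of a run of pushes, and $\Rb/\varepsilon$ bounds the expected number of paths needed to expose a bad active set. We do not know whether the factor $H$ is necessary for an agent that may restart only from states it has visited.

\appendix

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $H=1$ and $\mathcal{A}=\{0,1\}$. The state at time $1$ is $u$ with probability $2\varepsilon$ and $v$ otherwise. The only reward is paid at time $1$ and equals the action taken. The class consists of $\mu_*\equiv1$ and the policy $\mu'$ that plays $0$ at $u$ and $1$ at $v$. Both assumptions hold, with $\Rb=\Delta=1$. Only the tuples $(u,0,1,1)$ and $(u,1,0,1)$ distinguish any pair, so $D\le2$.

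The optimal value is $1$ and the value of $\mu'$ is $1-2\varepsilon$, so $\mu'$ is not $\varepsilon$-optimal. Until some path visits $u$, every round is idle and $\mu'$ stays active. Hence $\mu'$ is in the output with probability at least $(1-2\varepsilon)^{TN}\ge e^{-4\varepsilon TN}$, where we used $1-x\ge e^{-2x}$ for $0\le x\le1/2$. \qed

\end{document}
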